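# A Short Proof of Subsequential Convergence for the Successive Proximal DC Penalty Method under a Corrected Stationarity Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Flocco, Gabriel, Boomsma, Schmidt, and Lejeune for their successive proximal difference-of-convex algorithm (SPDCA). As in their work, the convex components are finite and possibly nonsmooth, the constraint set is compact and convex, and the proximal matrices are bounded and uniformly positive definite. The proof uses one inequality between function values and one passage to a subsequence. It treats bounded and unbounded penalty parameters together and needs no subdifferential calculus. The theorem assumes that the penalty function vanishes at its stationary points. We prove all of its conclusions when stationarity means DC criticality relative to the constraint set, and we show that no weaker condition on the penalty function and the constraint set suffices. If the constraint set is left out of the condition, as in the printed formula, the theorem fails for a two-variable problem with one complementarity constraint.

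2020 *Mathematics Subject Classification.* 90C26, 90C33.

*Key words and phrases.* DC programming, Penalty methods, Convergence analysis, Infeasible critical points.

## 1. Introduction

A difference-of-convex (DC) function can be minimized locally by repeatedly linearizing its concave part and solving the resulting convex problem. This is the DC algorithm (DCA); see Pham Dinh and Le Thi (1997). DC constraints can be handled by moving them into the objective with a weight that is adjusted during the run (Le Thi et al. 2014). The objective then changes between iterations, which complicates the convergence analysis.

We study the problem

$$
\min_{z\in C}\ f(z)\quad\text{s.t.}\quad \varphi_i(z)=0,\quad i=1,\dots,n, \tag{1.1}
$$

through its penalty version

$$
\min_{z\in C}\ f(z)+\gamma\,\theta(z),\qquad \gamma>0. \tag{1.2}
$$

Throughout, $C\subseteq\mathbb R^N$ is nonempty, compact, and convex, and $f=g-h$ and $\theta=\phi-\psi$ with convex functions $g,h,\phi,\psi:\mathbb R^N\to\mathbb R$. On $C$, the penalty function $\theta$ is nonnegative and vanishes exactly at the feasible points of (1.1).

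Flocco et al. (2026) solve (1.2) by a proximal DCA with an adaptive penalty parameter, called SPDCA. Their main result, Theorem 4.5, assumes eigenvalue bounds on the proximal matrices and that $\theta$ vanishes at its stationary points in $C$. For a tolerance $\varepsilon>0$, it asserts that either the method stops at a critical point of (1.2) with $\theta\le\varepsilon$, or its steps tend to zero and every cluster point is such a point. Their proof rests on five lemmas.

The shortest earlier argument we know for a result of this type is that of Ye et al. (2023, Lemma 1, Theorem 1, and Proposition 3). It concerns a related method for a DC inequality constraint and follows the approach of Le Thi et al. (2014) and Pham Dinh and Le Thi (2014). Like Flocco et al., these authors pass to the limit in the optimality condition of the convex subproblem. That condition contains subgradients at two consecutive iterates, so the steps must first be shown to vanish. This is done by descent if the penalty parameter is bounded, and by the update rule, along a subsequence, if it is not. Each case then has its own limit argument.

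We avoid the optimality condition by combining two known ideas. The first is that the rescaled merit function $(f-\min_C f)/\gamma+\theta$ cannot increase when $\gamma$ does. It is used in sequential quadratic methods; see Burke et al. (2018, Lemma 11), and Auslender (2013) and Zhang et al. (2023) for related uses. The second is to compare surrogate values at a fixed test point, as in the analysis of majorization methods by Razaviyayn et al. (2013). Our contribution is to combine them so that a single argument identifies all cluster points, whatever the rule for raising $\gamma$.

### 1.1. The Stationarity Assumption

Flocco et al. (2026) define criticality for (1.2) relative to $C$, by adding the indicator function $\chi_C$ to the convex part. With the same convention for $\theta$, their assumption on the penalty function reads

$$
z\in C,\quad \partial(\phi+\chi_C)(z)\cap\partial\psi(z)\neq\emptyset
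\quad\Longrightarrow\quad \theta(z)=0. \tag{1.3}
$$

The formula printed in their Assumption 2(iii), however, has the premise $0\in\partial\theta(z)$, without $\chi_C$. Correspondingly, the proof of their Lemma 4.3 discards the normal cone to $C$ after dividing it by the penalty parameter, although this division leaves a cone unchanged.

**With the printed formula taken literally, the theorem is false. We prove it under (1.3).** Conditions like (1.3) are known; see Ye et al. (2023, Definition 2) and the discussion of critical points of the penalty term by Dolgopolik (2021).

### 1.2. Summary of Contributions

(i) Under the eigenvalue bounds alone, we show that a run of SPDCA either has all the properties asserted by Flocco et al. or clusters only at infeasible critical points of $\theta$ on $C$ (Theorem 4.2). Condition (1.3) excludes the latter outcome, which gives their theorem. We need no differentiability, no constraint qualification on $C$, and no convergence of the whole sequence.

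(ii) We show that (1.3) is necessary if their conclusion is to hold for all objectives, tolerances, and runs (Proposition 5.1). We also give a counterexample to the literal statement (Example 5.2).

Section 2 defines criticality and Section 3 states the algorithm. The whole convergence proof is in Section 4. Section 5 examines the assumption on $\theta$, in particular for mathematical programs with complementarity constraints (MPCCs), and Section 6 concludes.

## 2. Preliminaries

From convex analysis we use only that a convex function $\mathbb R^N\to\mathbb R$ is continuous and has a subgradient at every point (Rockafellar 1970, Corollary 10.1.1 and Theorem 23.4). We write $\|d\|_B^2=\langle d,Bd\rangle$.

It is convenient to put the weight on the objective instead of the penalty. For $t\ge0$, let

$$
G_t:=tg+\phi,\qquad H_t:=th+\psi,\qquad F_t:=G_t-H_t=tf+\theta .
$$

These functions are jointly continuous in $(t,z)$, and $G_t$ and $H_t$ are convex in $z$.

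**Definition 2.1.** *Let $t\ge0$. A point $z^*\in C$ is $t$-critical if there is a $v\in\mathbb R^N$ with*

$$
H_t(z)\ge H_t(z^*)+\langle v,z-z^*\rangle\qquad\forall z\in\mathbb R^N, \tag{2.1a}
$$

$$
G_t(z)\ge G_t(z^*)+\langle v,z-z^*\rangle\qquad\forall z\in C. \tag{2.1b}
$$

For $t=1/\gamma$, multiplying (2.1) by $\gamma$ shows that $t$-criticality is equivalent to

$$
\partial(g+\gamma\phi+\chi_C)(z^*)\cap\partial(h+\gamma\psi)(z^*)\ne\emptyset .
$$

This is the notion of a *critical point of* (1.2) used by Flocco et al. (2026, Section 4). For $t=0$, the definition is the premise of (1.3), and we call $z^*$ a *critical point of $\theta$ on $C$*.

## 3. The Algorithm

Algorithm 1 is the method of Flocco et al. (2026). We omit an additive constant from the subproblem and write the step test as a product, so that it is also defined for a zero step.

> **Algorithm 1** (SPDCA).
>
> Choose $z^0\in\mathbb R^N$, $\gamma_0>0$, $\delta_1>1$, $\delta_2>0$, and $\varepsilon>0$. For $k=0,1,\dots$:
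>
> 1. Choose a symmetric positive definite matrix $B^k$ and a subgradient $w^k\in\partial(h+\gamma_k\psi)(z^k)$.
> 2. Let $z^{k+1}$ minimize $g(z)+\gamma_k\phi(z)-\langle w^k,z\rangle+\frac12\|z-z^k\|_{B^k}^2$ over $z\in C$, and set $d^k:=z^{k+1}-z^k$.
> 3. If $d^k=0$ and $\theta(z^{k+1})\le\varepsilon$, return $z^{k+1}$.
> 4. If $\gamma_k\|d^k\|<\delta_2$ and $\theta(z^{k+1})>\varepsilon$, set $\gamma_{k+1}:=\delta_1\gamma_k$. Otherwise, set $\gamma_{k+1}:=\gamma_k$.

Put $t_k:=1/\gamma_k$, $v^k:=t_kw^k$, and

$$
m_k(z):=G_{t_k}(z)-G_{t_k}(z^k)-\langle v^k,z-z^k\rangle+\frac{t_k}{2}\|z-z^k\|_{B^k}^2 .
$$

The sequence $(t_k)$ is non-increasing. Up to a constant, $m_k$ is $t_k$ times the objective in Step 2. Hence Steps 1 and 2 say that

$$
v^k\in\partial H_{t_k}(z^k),\qquad z^{k+1}\in\operatorname*{arg\,min}_{z\in C}\ m_k(z). \tag{3.1}
$$

## 4. Convergence Analysis

The first assumption below is Assumption 2(i) of Flocco et al. (2026), and the second is (1.3). Their Assumption 2(ii), continuity of $g,h,\phi,\psi$ on $C$, holds automatically.

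**Assumption 1.** *The proximal matrices satisfy $\liminf_k\lambda_{\min}(B^k)>0$ and $\limsup_k\lambda_{\max}(B^k)<\infty$.*

Since each $B^k$ is positive definite, there are then constants $0<\rho\le\Gamma$ with $\rho I\preceq B^k\preceq\Gamma I$ for all $k$.

**Assumption 2.** *Every critical point $z$ of $\theta$ on $C$ satisfies $\theta(z)=0$.*

Adding a constant to $g$ changes neither the iterates nor the critical points. As $C$ is compact, we may therefore assume in this section that $f\ge0$ on $C$.

The following lemma does not refer to the update rule, and it allows $t=0$.

**Lemma 4.1.** *Let $(t_k)$ be a positive, non-increasing sequence with limit $t\ge0$. Suppose that (3.1) and $0\preceq B^k\preceq\Gamma I$ hold for all $k\ge0$. Then $V_k:=F_{t_k}(z^k)$ converges, $t_k\|d^k\|_{B^k}^2\to0$, and every cluster point of $(z^k)$ is $t$-critical.*

*Proof.* Let $k\ge1$, so that $z^k\in C$ and $V_k\ge0$. Using first $t_{k+1}f(z^{k+1})\le t_kf(z^{k+1})$ and then $v^k\in\partial H_{t_k}(z^k)$, we get

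$$
V_{k+1}-V_k\le F_{t_k}(z^{k+1})-F_{t_k}(z^k)\le G_{t_k}(z^{k+1})-G_{t_k}(z^k)-\langle v^k,d^k\rangle .
$$

Since $z^{k+1}$ minimizes $m_k$, it follows that

$$
V_{k+1}-V_k+\frac{t_k}{2}\|d^k\|_{B^k}^2\ \le\ m_k(z^{k+1})\ \le\ m_k(z)\qquad\forall z\in C. \tag{4.1}
$$

For $z=z^k$, the right-hand side is zero. Thus $(V_k)_{k\ge1}$ is non-increasing, hence convergent, and $t_k\|d^k\|_{B^k}^2\to0$.

Let $z^*$ be a cluster point. The sequence $(v^k)$ is bounded by continuity and compactness, because the subgradient inequality gives $\|v^k\|\le\max_{\|u\|=1}H_{t_k}(z^k+u)-H_{t_k}(z^k)$. So $(z^k,v^k)\to(z^*,v)$ along a subsequence, for some $v$. Along it, the subgradient inequality for $v^k$ yields (2.1a), and (4.1) yields

$$
0\le G_t(z)-G_t(z^*)-\langle v,z-z^*\rangle+\frac{t\Gamma}{2}\|z-z^*\|^2\qquad\forall z\in C .
$$

Apply this to $z^*+s(z-z^*)\in C$ with $0<s\le1$, use the convexity of $G_t$, and divide by $s$. The result is the same inequality with its last term multiplied by $s$. Letting $s\downarrow0$ gives (2.1b). ∎

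The main theorem now follows by inspecting Step 4.

**Theorem 4.2.** *Under Assumption 1, every run of Algorithm 1 satisfies exactly one of the following statements.*

(i) *The algorithm stops at a point $z^*$ that is critical for (1.2) with the final penalty parameter and satisfies $\theta(z^*)\le\varepsilon$.*

(ii) *The run is infinite, $\gamma_k$ is eventually equal to a constant $\gamma_*$, and $\|z^{k+1}-z^k\|\to0$. Every cluster point $z^*$ is critical for (1.2) with $\gamma=\gamma_*$ and satisfies $\theta(z^*)\le\varepsilon$.*

(iii) *The run is infinite and $\gamma_k\to\infty$. Every cluster point $z^*$ is a critical point of $\theta$ on $C$ with $\theta(z^*)\ge\varepsilon$.*

*If Assumption 2 also holds, then (i) or (ii) holds.*

*Proof.* Suppose the algorithm stops in iteration $k$. Then $z^{k+1}=z^k$ and $\theta(z^k)\le\varepsilon$. Repeating this iteration forever gives constant sequences to which Lemma 4.1 applies, so $z^k$ is $t_k$-critical. This is (i).

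Suppose the run is infinite and $\gamma_k$ is raised only finitely often, so that $t=1/\gamma_*>0$. By Lemma 4.1, every cluster point is $t$-critical, and $d^k\to0$ because $B^k\succeq\rho I$. For all large $k$, we thus have $\gamma_k\|d^k\|<\delta_2$ although $\gamma_k$ is not raised. By Step 4, this forces $\theta(z^{k+1})\le\varepsilon$, and (ii) follows by continuity.

Suppose $\gamma_k$ is raised infinitely often, so that $t=0$. By Lemma 4.1, every cluster point $z^*$ is $0$-critical, and $\theta(z^*)=\lim_kV_k$ by continuity. This limit is at least $\varepsilon$, since $V_{k+1}\ge\theta(z^{k+1})>\varepsilon$ whenever $\gamma_k$ is raised. This is (iii). A cluster point exists because $C$ is compact, so Assumption 2 excludes this case. ∎

The last sentence of Theorem 4.2 is Theorem 4.5 of Flocco et al. (2026) under (1.3). It includes the eventual constancy of the penalty parameter, which is their Lemma 4.3.

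**Remark 4.3.** The test point $z$ in (4.1) is fixed, and $m_k(z)$ does not involve $z^{k+1}$. This is why criticality follows without first proving $d^k\to0$, and without the sum rule or normal cones. The proof also dispenses with two claims used in the original analysis. One is that the whole sequence $(z^k)$ converges. The other is that $\theta(z^k)$ is non-increasing, which is inferred there from a lemma on global minimizers of (1.2), although the iterates need not be such minimizers.

## 5. The Penalty Assumption and MPCCs

Assumption 2 depends only on $C$, $\phi$, and $\psi$. No weaker condition on these data guarantees (i) or (ii) for all objectives, tolerances, and runs.

**Proposition 5.1.** *Let $\bar z$ be a critical point of $\theta$ on $C$, and let $0<\varepsilon<\theta(\bar z)$. Take $g=h=0$ and $z^0=\bar z$. For any positive definite matrices $B^k$, the constant sequence $z^k=\bar z$ is a run of Algorithm 1 that satisfies neither (i) nor (ii) of Theorem 4.2. If $\psi$ is differentiable at $\bar z$, no other sequence of iterates is possible from this starting point.*

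*Proof.* Here $G_t=\phi$ and $H_t=\psi$ for all $t$. Let $v$ satisfy (2.1) at $\bar z$. If $z^k=\bar z$, we may choose $w^k=\gamma_kv$, and this choice is forced if $\psi$ is differentiable at $\bar z$. By (2.1b), we have $m_k(z)\ge\frac{t_k}{2}\|z-\bar z\|_{B^k}^2$ on $C$, while $m_k(\bar z)=0$. Hence $z^{k+1}=\bar z$. Since $\theta(\bar z)>\varepsilon$, the algorithm never stops, and its only cluster point violates the tolerance. ∎

The next example shows that the printed condition, "$0\in\partial\theta(z)$ implies $\theta(z)=0$ for $z\in C$", does not suffice.

**Example 5.2.** Consider the MPCC with objective $f=0$, constraint $xy=0$, and

$$
C=\{(x,y): x+3y=4,\ y\le1,\ x\ge0,\ y\ge0\}.
$$

This set is the segment from $\bar z=(1,1)$ to the feasible point $(4,0)$. Its constraints are affine, so the Abadie constraint qualification assumed by Flocco et al. (2026) holds. Let

$$
\phi(x,y)=\tfrac12(x^2+y^2)^2,\qquad \psi(x,y)=\tfrac12(x^4+y^4),\qquad \theta(x,y)=x^2y^2 .
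$$

Both $\phi$ and $\psi$ are smooth and convex. The gradient $\nabla\theta=(2xy^2,2x^2y)$ vanishes only where $\theta=0$, so the printed condition holds on all of $\mathbb R^2$.

Every $z\in C$ has the form $\bar z+s(3,-1)$ with $s\in[0,1]$, and thus $\langle\nabla\theta(\bar z),z-\bar z\rangle=4s\ge0$. By convexity,

$$
\phi(z)-\phi(\bar z)\ge\langle\nabla\phi(\bar z),z-\bar z\rangle\ge\langle\nabla\psi(\bar z),z-\bar z\rangle\qquad\forall z\in C .
$$

Hence $\bar z$ is a critical point of $\theta$ on $C$, with $\theta(\bar z)=1$. Take $g=h=0$, $B^k=I$, and $\varepsilon<1$. By Proposition 5.1, the algorithm started at $\bar z$ stays there forever, and both (i) and (ii) fail.

The failure does not depend on how zero steps are treated. Append a variable $r\in[0,1]$, take $g=r^2/2$, and start at $(1,1,1)$. The subproblem separates and gives $z^k=(1,1,2^{-k})$. All steps are now nonzero and the sequence converges, yet $\theta(z^k)=1$ for all $k$.

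The same obstruction arises for the bilinear penalty $\theta=xy=\frac14(x+y)^2-\frac14(x-y)^2$, which Flocco et al. (2026) use for MPCCs. In that case $\langle\nabla\theta(\bar z),z-\bar z\rangle=2s\ge0$. For MPCCs, Assumption 2 therefore has to be checked for the set $C$ at hand.

## 6. Conclusion

After division by the penalty parameter, SPDCA decreases a single merit sequence across all penalty updates. Under the eigenvalue bounds, inequality (4.1) shows that every cluster point is critical for $tf+\theta$ on $C$, where $t=\lim_k1/\gamma_k$. The update rule then gives $\theta\le\varepsilon$ at the cluster points if $t>0$, and $\theta\ge\varepsilon$ if $t=0$. The conclusion of Flocco et al. (2026) thus holds for all objectives, tolerances, and runs obeying these bounds if and only if $\theta$ has no infeasible critical point on $C$.
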